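# HOW MUCH MICROBATCH BIAS CAN BE REMOVED: STATISTIC SCOPE, DIMENSION, AND VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a loss shares a statistic across examples, estimating that statistic from $B$ of $n$ rows biases the objective and its gradient. A recent decomposition identifies the leading term, of order $\rho_B=1/B-1/n$, and leaves a remainder $O(\rho_B^{3/2})$ in fixed dimension. We determine how much of the bias can be removed. Suppose the losses have $s\ge2$ bounded derivatives, the statistic has dimension $d$, and the mean squared error may be of order $V\rho_B$. The least worst-case bias is then of order

$$
\left[\rho_B\min\left\{1,\ \frac{d}{\min\{B,\ n-B,\ \log(eVB)\}}\right\}\right]^{s/2},
$$

with constants depending only on $s$. The lower bound covers every rule whose mean is linear in the losses. It also covers arbitrary adaptive rules unless the batch omits very few rows. With three derivatives, fixed dimension and $B\le n/2$, the optimal bias is $(B\log B)^{-3/2}$ at the noise level of ordinary training, and $B^{-3}$ with unrestricted variance. The same law holds for gradients and for accumulation within a fixed global batch.

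## 1 INTRODUCTION

Reward normalization, metric surrogates and risk-adjusted objectives all evaluate each example against an average over other examples. If memory limits force that average to be computed on a small batch, the expected update changes. Anonymous (2027) calls the examples entering the average its *statistic scope*. For bounded third derivatives and fixed statistic dimension, their main theorem states that

$$
\mathbb E[J_{\rm same}]-J=\rho_B(\beta_{\rm coup}+\beta_{\rm plug})+O(\rho_B^{3/2}). \tag{1}
$$

The two coefficients describe self-inclusion and nonlinear plug-in bias.

Suppose a device can hold only 32 rows of a batch of 128. Equation 1 describes what happens if it substitutes the statistic of those 32 rows into the loss. The device could also estimate its own bias and subtract it, perhaps accepting more noise in return. The expansion does not say how far this can go, or whether the remainder is a real barrier.

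We answer both questions with matching upper and lower bounds. The remainder in Equation 1 is a barrier exactly when $d$ is at least of order $\min\{B,n-B,\log(eVB)\}$. Below that threshold it can be reduced, and we find the optimal reduction at every noise level.

**Related work.** The closest statistical results concern independent samples. Koltchinskii & Li (2023) use Taylor expansions with sample splitting, which for bounded rows give bias $O(B^{-s/2})$ in every dimension. Their lower bounds concern total risk. We use their estimator with a different, signed distribution of expansion points. For one Bernoulli parameter, Jiao & Han (2020) analyze the jackknife and bootstrap, and contrast them with best polynomial approximation, whose bias is $O(B^{-s})$. Logarithmic gains from polynomial approximation are familiar from entropy estimation (Jiao et al., 2015). Mohri et al. (2026) find the minimax bias of a logarithmic reward and give an optimization program for trading it against variance. Derumigny & Schmidt-Hieber (2023) develop general bias–variance lower bounds. These works do not give the joint dependence on scope, population size, dimension and variance.

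Our upper bound borrows from quantum algorithms, although the rule and its proof are classical. Drucker & de Wolf (2011) derive Jackson's theorem from quantum counting and the polynomial method of Beals et al. (2001). Cornelissen et al. (2022), building on Jordan (2005), estimate a bounded vector mean to accuracy $\sqrt d/D$ with $D$ queries, up to logarithms. Lemma 1 is a polynomial form of that construction without the logarithms. Our lower bounds adapt lattice smoothing (Micciancio & Regev, 2007) and the device Malliavin (1959) used to disprove spectral synthesis.

**Contributions.**

- **An optimal correction.** We construct a rule attaining the displayed bias at every noise level, for objectives and gradients.
- **Matching lower bounds.** No rule linear in the losses improves the rate for any $n,B,d,V$. When $B\le n/2$, no rule of any kind does.
- **Optimal accumulation.** We determine how closely separately processed microbatches can match the global-statistic gradient in expectation.

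## 2 TRAINING RULES WITH LIMITED SCOPE

### 2.1 The objective and its smoothness

We use the objective of Anonymous (2027):

$$
a(\theta)=\frac1n\sum_{i=1}^n m_i(\theta),\qquad J(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta,a(\theta)).
$$

Fix $\theta$ and suppress it until Section 3.3. Let $\mathbb B$ be the closed Euclidean unit ball in $\mathbb R^d$. For an integer $s\ge2$, put

$$
\|f\|_{C^s}=\max_{0\le j\le s}\ \sup_{y\in\mathbb B}\|D^jf(y)\|,
$$

using operator norms. A population is *admissible* if $m_i\in\mathbb B$ and $\|\ell_i\|_{C^s}\le1$ for every $i$. Other bounds reduce to these by scaling. Throughout, $1\le B<n$. Constants $c,C$ are absolute, and subscripts show any further dependence.

### 2.2 Rules and examples

A *rule of scope $B$* reads at most $B$ rows $(m_i,\ell_i)$ and returns an integrable estimate $\widehat J$. It may be randomized and may choose rows adaptively. All maps are assumed measurable. The *bias* and *MSE* of the rule are the suprema of $|\mathbb E\widehat J-J|$ and $\mathbb E|\widehat J-J|^2$ over admissible populations.

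A rule is *linear* if, for fixed $m_1,\dots,m_n$, its mean is a linear function of the $C^s$ losses $(\ell_1,\dots,\ell_n)$. Its dependence on the $m_i$ is unrestricted.

**Plug-in rules.** Let $S$ be a uniform subset of size $B$, and let $a_S$ be its mean statistic. Same-batch reuse returns $J_{\rm same}=B^{-1}\sum_{i\in S}\ell_i(a_S)$, with MSE of order $\rho_B$. The split estimate $J_{\rm split}$ takes the statistic from a second, independent batch.

**Corrections.** Leave-one-out statistics and the usual jackknife, bootstrap and Taylor corrections are all linear.

## 3 HOW MUCH BIAS SURVIVES CORRECTION

### 3.1 Warm-up: one oscillating loss

A heuristic calculation suggests the answer for $d=1$. Take $\ell(a)=\omega^{-s}\cos(\omega a)$. Batch noise damps its mean by roughly $e^{-c\rho_B\omega^2}$, and undoing the damping amplifies noise by the reciprocal factor. An MSE of $V\rho_B$ permits this only for $\omega^2\lesssim\log(eVB)/\rho_B$. Higher frequencies leave a bias of order $(\rho_B/\log(eVB))^{s/2}$. The theorem below adds the effect of dimension and identifies when extra variance stops helping.

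### 3.2 Removable and irreducible bias

We first record that Equation 1 does not need fixed dimension. With covariances normalized by $n-1$ and $\bar H=n^{-1}\sum_i\nabla^2\ell_i(a)$, set

$$
\beta_{\rm coup}=\operatorname{tr}\operatorname{Cov}(\nabla\ell_i(a),m_i),\qquad
\beta_{\rm plug}=\tfrac12\operatorname{tr}\big(\bar H\operatorname{Cov}(m_i)\big).
$$

Write $\beta_{\rm same}=\beta_{\rm coup}+\beta_{\rm plug}$ and $\beta_{\rm split}=\beta_{\rm plug}$.

**Proposition 1 (Dimension-free decomposition).** *For every admissible population with $s=3$, and for $e\in\{\rm same,split\}$,*

$$
|\mathbb E J_e-J-\rho_B\beta_e|\le C\rho_B^{3/2}.
$$

For $V\in[1,\infty]$, where $V=\infty$ means that the MSE is unrestricted, define

$$
L=\log(eVB),\qquad \Lambda=\min\{B,n-B,L\},\qquad r^2=\rho_B\min\{1,d/\Lambda\}. \tag{2}
$$

**Theorem 1 (Optimal finite-batch bias).** *For all $s\ge2$, $d\ge1$, $1\le B<n$ and $V\in[1,\infty]$:*

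1. *There is a linear rule of scope $B$ with MSE at most $C_sV\rho_B$ and bias at most $C_sr^s$. It can be run on one uniformly sampled batch.*
2. *Every linear rule of scope $B$ with MSE at most $V\rho_B$ has bias at least $c_sr^s$.*
3. *If $n-B\ge\delta\min\{B,L\}$ for some $\delta\in(0,1]$, then every rule of scope $B$ with MSE at most $V\rho_B$ has bias at least $c_{s,\delta}r^s$.*

*The lower bounds hold even if all rows have the same, known loss.*

Multiplying $V$ by a constant changes $r$ by at most a constant factor. The bounds therefore match once $V$ exceeds a constant depending on $s$. Part 3 applies with $\delta=1$ whenever $B\le n/2$.

With $\widehat J$ from Part 1, the bias of same-batch reuse splits as

$$
\mathbb E J_{\rm same}-J=\mathbb E[J_{\rm same}-\widehat J]+O_s(r^s).
$$

The correction inside the expectation uses only the batch, and the remainder is optimal in the sense of Parts 2 and 3. For $s=3$ and $2\le B\le n/2$, the rates compare as follows.

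| Quantity | Order |
|---|---|
| Uncorrected bias | $B^{-1}$ |
| Remainder in Equation 1; bias bound for the Taylor correction | $B^{-3/2}$ |
| Least bias with MSE $O(1/B)$ | $B^{-3/2}\min\{1,d/\log B\}^{3/2}$ |
| Least bias with unrestricted MSE | $B^{-3}\min\{d,B\}^{3/2}$ |

Appendix B constructs the rule. Appendices C and D prove the lower bounds.

### 3.3 From the objective to the mean gradient

Call a population *gradient-admissible* at $\theta$ if $m_i(\theta)\in\mathbb B$, $\|D_\theta m_i(\theta)\|\le1$, and the maps $\partial_\theta\ell_i(\theta,\cdot)$ and $\nabla_a\ell_i(\theta,\cdot)$ have $C^s$ norm at most one. For $s=3$ this uses derivatives through order four, as does the gradient theorem of Anonymous (2027). Reading a row now also reveals its derivatives in $\theta$.

**Theorem 2 (Optimal gradient bias).** *Theorem 1 holds for estimating $\nabla J(\theta)$ in Euclidean norm over gradient-admissible populations. The constants do not depend on the number of parameters.*

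### 3.4 Fixed global batch: optimal accumulation

Fix a global batch of size $B$, with global-statistic gradient $g^{\rm global}_B$. Partition it uniformly into $K\ge2$ microbatches of size $b$. An *accumulation scheme* applies one rule to each microbatch separately and averages the outputs. For ordinary recomputation, Anonymous (2027) finds a leading mean gap proportional to $1/b-1/B$.

**Corollary 1 (Optimal microbatch gap).** *Let $V\ge C_s$. Consider schemes in which each output has MSE at most $V(1/b-1/B)$ about $g_B^{\rm global}$. Their least worst-case mean gap over gradient-admissible global batches is*

$$
\Theta_s\left(\left[\left(\frac1b-\frac1B\right)\min\left\{1,\frac{d}{\min\{b,\log(eVb)\}}\right\}\right]^{s/2}\right).
$$

## 4 DISCUSSION

Statistic dimension decides how much can be gained beyond a Taylor correction. For a few reward moments, a logarithmic gain is available at no cost in the order of the noise. For a statistic of dimension comparable to the microbatch size, no amount of variance improves on $b^{-s/2}$. A smaller gap then requires sharing information between microbatches, as in the exact chunked computation of Anonymous (2027).

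These are worst-case results for one update, and a particular loss may allow smaller bias. We do not claim that the optimal rule is computationally efficient. One regime remains open: nonlinear rules might improve on Part 2 when $n-B$ is much smaller than both $B$ and $\log(eVB)$.

## A NOTATION AND PRELIMINARIES

Write $h=\min\{B,n-B\}$. Since $B^2\rho_B=B(n-B)/n$ and $1\le\Lambda\le h$,

$$
\frac{h}{2B^2}\le\rho_B\le\frac h{B^2},\qquad \frac1{2B^2}\le r^2\le\rho_B\le\frac1B. \tag{3}
$$

We use the Marcinkiewicz–Zygmund inequality in Hilbert space: independent centered vectors with $|Z_i|\le z$ satisfy

$$
\Big\|t^{-1}\sum_{i\le t}Z_i\Big\|_{L^p}\le C_p\,z/\sqrt t\qquad(1\le p<\infty). \tag{4}
$$

**The mean of a rule.** Give all rows the same loss $f$, and let $P(f;m)$ be the mean output. Splitting the expectation according to the set of rows read expresses $P(f;\cdot)$ as a sum of functions of at most $B$ rows. Let $m^T$ replace the statistics outside $T$ by zero. Möbius inversion gives

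$$
P(f;m)=\sum_{|S|\le B}P_S(f;m_S),\qquad P_S(f;m_S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}P(f;m^T). \tag{5}
$$

The terms with $|S|>B$ vanish because each function of at most $B$ rows ignores some index of $S$. For a linear rule, every $P_S$ is linear in $f$.

**Proposition 1.** Put $\Delta=a_S-a$. Passing to the complement if necessary, $\pm B\Delta$ is a sum of $h$ centered rows sampled without replacement. A convex function of a scalar sample sum has no smaller mean under sampling with replacement (Hoeffding, 1963, Theorem 4). Apply this to $|\langle g,\cdot\rangle|^3$ and average over a standard Gaussian $g$. Equations 3 and 4 give $\mathbb E|\Delta|^3\le C\rho_B^{3/2}$.

Expand each loss to second order at $a$. The remainder is at most $|\Delta|^3/6$. For centered arrays, $\mathbb E[\bar x_S\bar y_S^\top]=\rho_B\operatorname{Cov}(x_i,y_i)$, which produces $\rho_B\beta_e$. Only same-batch reuse has a further term. With $H_i=\nabla^2\ell_i(a)$ and sample mean $H_S$, it is half of

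$$
\mathbb E(H_S-\bar H)[\Delta,\Delta]=\frac{(n-B)(n-2B)}{B^2(n-1)(n-2)}\cdot\frac1n\sum_i(H_i-\bar H)[m_i-a,m_i-a].
$$

This identity follows from the inclusion probabilities of one, two and three rows. For $n=2$ the left side is zero by symmetry. For $n\geq3$ the coefficient has modulus at most $2\rho_B/B\le3\rho_B^{3/2}$, and each summand has modulus at most 8. ∎

## B CONSTRUCTION OF THE OPTIMAL RULE

### B.1 A polynomial distribution of expansion points

Consider a map $\mu\mapsto K_\mu$ defined on all probability measures on $\mathbb R^d$. It has *degree at most $D$* if $K_\mu=\int\kappa(x_1,\dots,x_j)\,d\mu^{\otimes j}$ for some $j\le D$, where the $\kappa(x_1,\dots,x_j)$ are signed measures of uniformly bounded total variation. Degrees add under products of measures and do not increase under a fixed pushforward.

**Lemma 1.** *For every integer $D\ge1$ there is a map of degree at most $D$ whose values are probability measures on $\mathbb B$, with the following property. If $\int|x|^{10}d\mu\le1$ and $\mu$ has mean $\bar x$, then*

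$$
\int|y-\bar x|^sK_\mu(dy)\le C_s(\sqrt d/D)^s.
$$

*Proof.* **Scalar approximation.** For $T,p>0$ and an integer $k\ge0$, there is a complex polynomial $Q$ of degree at most $k$ such that

$$
|Q|\le1\ \text{on }[0,1],\qquad |Q(x)-e^{iTx}|\le\frac{CT\sqrt p}{k+1}\quad\text{for }0\le x\le\min\{p,1\}. \tag{6}
$$

For $k=0$, take $Q=1$. Otherwise use Jackson's theorem (DeVore & Lorentz, 1993, Chapter 7): an $M$-Lipschitz function on $[-1,1]$ is within $CM/(k+1)$ of a polynomial of degree at most $2k$. The polynomial is obtained by averaging against a positive kernel, which does not increase the supremum norm and preserves evenness. Apply this to the even, $2T\sqrt p$-Lipschitz function $\exp(iT\min\{z^2,p\})$, and substitute $x=z^2$.

**One draw.** For any real budget $D'>0$, we construct a probability law of degree at most $D'$ that, under the moment assumption, gives mass at least $3/4$ to the ball of radius $C_0\sqrt d/D'$ about $\bar x$.

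Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. For $j\ge1$, put

$$
x_j^\pm(u)=\int\min\{1,(\pm\langle u,x\rangle-j+1)_+\}\,\mu(dx)\in[0,1].
$$

Under the moment assumption, $\sum_j(x_j^+-x_j^-)=\langle u,\bar x\rangle$, and Markov's inequality gives $\int x_j^\pm\gamma\le Cj^{-10}$. Take $p_j=Aj^{-8}$ with a large absolute constant $A$. A union bound shows that $x_j^\pm(u)\le p_j$ for all $j$ and both signs, outside a set of Gaussian measure at most $1/1600$.

Let $Q_j$ satisfy Equation 6 with $p=p_j$ and $k=k_j=\lfloor D'/(8j^2)\rfloor$. Define

$$
\Phi_\mu(u)=\prod_jQ_j(x_j^+(u))\,\overline{Q_j(x_j^-(u))}.
$$

Only finitely many factors differ from one. The degree in $\mu$ is at most $2\sum_jk_j\le D'/2$, and $|\Phi_\mu|\le1$ for every $\mu$. Off the exceptional set, telescoping the product gives

$$
|\Phi_\mu(u)-e^{iT\langle u,\bar x\rangle}|\le\frac{CT}{D'}\sum_jj^2\sqrt{p_j}\le\frac1{20},
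$$

provided $T=cD'$ with $c$ small. Hence the distance between these functions in $L^2(\gamma)$ is at most $1/10$.

Let $\psi_\mu$ be the unitary Fourier transform of $\Phi_\mu\sqrt\gamma$. By Plancherel, $|\psi_\mu|^2$ is a subprobability density for every $\mu$. Put its missing mass at zero. The resulting law has degree at most $D'$, since its coefficients are products of two functions with uniformly bounded $L^2$ norms.

If $\Phi_\mu$ is replaced by $e^{iT\langle u,\bar x\rangle}$, this law becomes $N(T\bar x,I/4)$. That distribution gives mass at least $15/16$ to the ball of radius $2\sqrt d$ about $T\bar x$. The actual law therefore gives the ball mass at least $(\sqrt{15/16}-1/10)^2>3/4$. Dividing the draw by $T$ proves the claim.

**Combining scales.** We combine majority voting with an intersection rule in the style of Lepski's method. At level $j\ge0$, take $8s(j+1)$ independent draws, each with budget $D2^{-j}/(32s)$. The total degree is at most $D$. The radius at level $j$ is $r_j=2^jr_0$, where $r_0=32sC_0\sqrt d/D$. Stop at the first level with $r_j\ge1$.

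Let $E_j$ consist of the points within $r_j$ of more than half of the draws at level $j$. It is compact and has diameter at most $2r_j$. Hoeffding's inequality gives $\Pr(\bar x\notin E_j)\le e^{-s(j+1)}$.

Choose the least $j_*$ for which $\mathbb B\cap\bigcap_{j\ge j_*}E_j$ is nonempty, allowing an intersection over no levels. Let $Y$ be its lexicographically first point, and let $K_\mu$ be the law of $Y$. Note that $\bar x\in\mathbb B$. If $\bar x\in E_l$ for all $l\ge j$, then $j_*\le j$, so $Y\in E_j$. Thus

$$
\Pr(|Y-\bar x|>2r_j)\le\sum_{l\ge j}e^{-s(l+1)}\le e^{-sj}.
$$

At the last level this probability is zero. Since $\sum_j2^{sj}e^{-sj}<\infty$, we obtain $\mathbb E|Y-\bar x|^s\le C_sr_0^s$. ∎

**Unbiased estimation of the law.** Given independent $X_1,\dots,X_D\sim\mu$, let $\mu_I$ be the empirical law of $(X_i)_{i\in I}$ and put

$$
\widehat K=\frac1{D!}\sum_{\emptyset\ne I\subseteq\{1,\dots,D\}}(-1)^{D-|I|}|I|^DK_{\mu_I}.
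$$

By the polarization identity, this is the symmetrization of $\kappa$, padded to $D$ arguments and evaluated at $X_1,\dots,X_D$. Every $K_{\mu_I}$ is a probability measure, so

$$
\mathbb E\widehat K=K_\mu,\qquad \widehat K(\mathbb B)=1,\qquad |\widehat K|(\mathbb B)\le\frac{2^DD^D}{D!}\le(2e)^D. \tag{7}
$$

### B.2 Theorem 1, Part 1

**Sampling.** Let $q=s+3$. If $B<q$, the zero rule suffices by Equation 3. Otherwise put $t=\min\{\lfloor B/q\rfloor,n-B\}$, so that $t\ge h/(2q)$.

Read a fixed set $F$ of $B-qt$ rows. Draw $qt$ indices independently and uniformly from its complement. For any row array $(z_i)$, a drawn index $I$ supplies the value

$$
\frac1n\sum_{i\in F}z_i+\alpha z_I,\qquad \alpha=\frac{n-B+qt}{n}\le(q+1)\frac hB.
$$

This is a convex combination of rows and is unbiased for their mean. It lies within $2\alpha\max_i|z_i|$ of that mean. Set $\sigma^2=\alpha^2/t$. Then $\sigma^2\le C_s\rho_B$.

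Split the draws into $q$ blocks of size $t$. Averaging within the first $s$ blocks gives estimates $a_0,\dots,a_{s-1}\in\mathbb B$ of $a$. The next block gives an unbiased estimate $\widehat\ell$ of $\bar\ell=n^{-1}\sum_i\ell_i$, with $\|\widehat\ell\|_{C^s}\le1$. One block is reserved for Theorem 2.

Fix an integer $1\le D\le t$. From the last block, form $D$ disjoint groups of $\lfloor t/D\rfloor$ draws, with mean statistics $Y_1,\dots,Y_D$. By Equation 4, we can choose $R=C\sigma\sqrt D$ so that $\|Y_1-a\|_{L^{10}}\le R/2$.

Form $\widehat K$ from the points $X_i=(Y_i-a_0)/R$, which are independent and identically distributed given $a_0$. Let $\widehat\nu$ be its image under $x\mapsto\Pi(a_0+Rx)$, where $\Pi$ is projection onto $\mathbb B$. The rule returns

$$
\widehat J=\int\mathcal T(y)\,\widehat\nu(dy),\qquad
\mathcal T(y)=\sum_{j=0}^{s-1}\frac1{j!}D^j\widehat\ell(y)[a_1-y,\dots,a_j-y]. \tag{8}
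$$

It is linear and reads at most $B$ rows. Its choice of indices does not depend on the data, so after a uniform relabeling it can be run inside a uniform batch of size $B$.

**Bias.** The random function $\mathcal T$ is independent of $\widehat\nu$. Its mean at $y$ is the Taylor polynomial of $\bar\ell$ about $y$, evaluated at $a$. By Equation 7, $\nu=\mathbb E[\widehat\nu\mid a_0]$ is a probability measure. Therefore

$$
|\mathbb E\widehat J-J|\le\mathbb E\int|y-a|^s\nu(dy). \tag{9}
$$

Projection does not increase distance to $a$, so $|y-a|\le|a_0-a|+R$ on the support. For $D=1$, the right side of Equation 9 is thus at most $C_s\sigma^s$.

For general $D$, Lemma 1 applies on the event $|a_0-a|\le R/2$. There it bounds the integral by $C_s(R\sqrt d/D)^s$. On the complementary event the integral is at most $(3|a_0-a|)^s$, and

$$
\mathbb E\big[|a_0-a|^s;\ |a_0-a|>R/2\big]\le(2/R)^s\,\mathbb E|a_0-a|^{2s}\le C_s(\sigma^2/D)^{s/2}.
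$$

The bias is therefore also at most $C_s(\sigma^2d/D)^{s/2}$.

**MSE.** Put $\omega=R+\sum_{j=0}^{s-1}|a_j-a|$. The first two terms of $\mathcal T(y)$ are the linear approximation to $\widehat\ell(a_1)$. Every later term has at least two factors $a_j-y$, each of norm at most $\min\{2,\omega\}$. Hence $|\mathcal T(y)-\widehat\ell(a_1)|\le C_s\omega^2$ on the support of $\widehat\nu$. Equation 7 gives

$$
|\widehat J-\widehat\ell(a_1)|\le C_s(2e)^D\omega^2.
$$

By Equation 4, $\mathbb E\omega^4\le C_s\sigma^4D^2$ and $\mathbb E|\widehat\ell(a_1)-J|^2\le C\sigma^2$. Consequently,

$$
\mathbb E|\widehat J-J|^2\le C_s\rho_B(1+e^{5D}\rho_B).
$$

**Choice of degree.** Take $D=\lfloor\Lambda/(2q)\rfloor$ if this is at least $d$, and $D=1$ otherwise. In both cases $D\le t$ and the bias is at most $C_sr^s$. Moreover, $e^{5D}\le\max\{e^5,eVB\}$ and $\rho_B\le1/B$, so the MSE is at most $C_sV\rho_B$. ∎

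## C THE LOWER BOUND FOR ARBITRARY RULES

To prove Part 3, we choose a periodic loss whose phase is almost uniform given any $B$ rows.

**A periodic test function.** Let $k=\lfloor\min\{d,\Lambda\}\rfloor$ and work in the first $k$ coordinates. By the Conway–Thompson theorem, there is an absolute $c_0\in(0,1]$ such that every $\mathbb R^k$ contains a self-dual lattice $\Gamma$ whose nonzero vectors have length at least $c_0\sqrt k$ (Milnor & Husemoller, 1973, Chapter II, Theorem 9.5). The torus $\mathbb R^k/\Gamma$ has volume one.

Using disjoint radial bumps, choose a periodic function $0\le\phi\le1$ that equals one within $c_0\sqrt k/8$ of $\Gamma$ and vanishes beyond distance $c_0\sqrt k/4$. Each bump is a fixed smooth function of $|x|^2/k$, so $\|D^j\phi\|\le C_sk^{-j/2}$ for $j\le s$. Balls of radius $c_0\sqrt k/2$ about lattice points have disjoint interiors, which gives $\int\phi\le2^{-k}$.

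Let $w$ be the uniform probability density on the inner ball in the torus, and put $W=w-1$. That ball contains a cube of side $c_0/4$. Thus

$$
\int W=0,\qquad\int|W|\le2,\qquad\int W\phi\ge\frac12,\qquad\|W\|_2\le C^\Lambda. \tag{10}
$$

**Random rows.** Put $q=2s+2$. Let $\lambda$ be the law of the average of $q$ independent uniform points of $[-k^{-1/2},k^{-1/2}]^k$. It is supported in $\mathbb B$. The inequality $(\sin x/x)^2\le(1+x^2/3)^{-1}$ shows that its characteristic function satisfies

$$
|\widehat\lambda(\zeta)|^2\le\left(1+\frac{|\zeta|^2}{3q^2k}\right)^{-q}.
$$

Let $A\ge5$ be a constant to be chosen, and set

$$
u=\frac{A\Lambda}{h},\qquad \tau^2=\frac{4\pi^2c_0^2}{3q^2u}.
$$

Let $p$ be the density on the torus of $\tau^{-1}$ times a sum of $h$ independent draws from $\lambda$. By volume comparison, at most $(5j)^k$ lattice points satisfy $j\le|\xi|/(c_0\sqrt k)<j+1$. Bernoulli's inequality gives $(1+uj^2)^h\ge(Aj^2)^\Lambda$. Parseval's identity and $k\le\Lambda$ now yield

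$$
\|p-1\|_2^2=\sum_{\xi\in\Gamma\setminus\{0\}}|\widehat\lambda(2\pi\xi/\tau)|^{2h}
\le\sum_{j\ge1}(5j)^k(Aj^2)^{-(2s+2)\Lambda}\le A^{-2s\Lambda}.
$$

It follows that the mean of any translate of $W$, $|W|$ or $W\phi$ under $p$ differs from its integral by at most

$$
\eta=(CA^{-s})^\Lambda. \tag{11}
$$

**The population.** Draw $n_0=B+h$ independent statistics from $\lambda$, with sum $\Sigma$. Repeat each $\lfloor n/n_0\rfloor$ times and fill the remaining rows with zero. Then $a=\Sigma/v$, where $v=n/\lfloor n/n_0\rfloor\in[B,4B]$.

Give every row the loss $f(x)=\kappa\phi(vx/\tau)$. By Equation 3, $\tau^2k/v^2\asymp_s r^2/A$. The population is therefore admissible with $\kappa=c_s(r^2/A)^{s/2}\le1$.

Let the rule have bias $\varepsilon$ and mean $P$. We may assume $\varepsilon\le1$, so $|P|\le2$. Below, expectations include the random population, and $W$ is evaluated at $\Sigma/\tau$. We claim that

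$$
|\mathbb E[WP]|\le\eta M,\qquad M=2\min\{\sqrt V,9^B\}. \tag{12}
$$

Given the rule's random seed and everything it reads, at least $h$ of the original draws remain independent with law $\lambda$. The conditional mean of $W$ thus has modulus at most $\eta$. Since $\mathbb E|\widehat J|\le1+\sqrt{V\rho_B}\le2\sqrt V$, the first bound follows.

For the second, apply Equation 5 to the $n_0\le2B$ original draws. It gives $\sum_S\|P_S\|_\infty\le2\cdot3^{2B}$. Conditioning on the draws in $S$, separately for each term, proves Equation 12.

**Conclusion.** Equations 10–12 imply

$$
(2+\eta)\varepsilon\ge\mathbb E[W(f(a)-P)]\ge\kappa(1/2-\eta)-\eta M.
$$

The hypothesis gives $\Lambda\ge\delta\min\{B,L\}$, so $MB^s\le e^{C_s\Lambda/\delta}$. Using $r^2\ge1/(2B^2)$ and $\Lambda\ge1$, we obtain

$$
\frac{\eta M}{\kappa}\le C_sMB^s(CA^{-s/2})^\Lambda\le\frac18
$$

once $A$ is large in terms of $s$ and $\delta$. This also gives $\eta\le1/8$. Hence $\varepsilon\ge\kappa/12=c_{s,\delta}r^s$. ∎

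## D THE LOWER BOUND FOR NEARLY FULL BATCHES

When few rows are missing and the variance may be large, approximate uniformity is not enough. We need a slowly varying function that the missing rows average to exactly zero.

**Lemma 2.** *Let $k\ge k_0(s)$ be an integer, let $N=9k$, and let $\lambda$ be uniform on $\{\pm e_1,\dots,\pm e_N\}$. There is a smooth $F:\mathbb R^N\to\mathbb R$ such that*

$$
\lambda^{*k}*F=0,\qquad F(0)\ge\frac12,\qquad \sup_y\|D^jF(y)\|\le C_sk^{-j/2}\quad(0\le j\le s). \tag{13}
$$

*Proof.* **Exact solutions.** For $\beta\ge1$ and complex $|z|\le1/2$, define

$$
g_z(x)=\frac{e^{-x^2/(2\beta(1-z))}}{\sqrt{2\pi\beta(1-z)}},\qquad Q(\xi)=\sum_{j=1}^N\cos\xi_j,
$$

$$
U_t(y)=\int e^{i\langle\xi,y\rangle+itQ(\xi)}\prod_jg_z(\xi_j)\,d\xi.
$$

With $v=\beta|y|^2/2$, we have $U_0(y)=e^{-(1-z)v}$ and $\partial_tU_t=iN\,\lambda*U_t$.

We use van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2). If a real phase satisfies $|\varphi^{(j)}|\ge T$ on an interval $I$, with $j\in\{2,3\}$, then

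$$
\left|\int_Ie^{i\varphi}g\right|\le CT^{-1/j}\left(\sup_I|g|+\int_I|g'|\right).
$$

Divide the line into intervals of length $\pi/2$ on which either $|\cos x|$ or $|\sin x|$ is at least $1/\sqrt2$. Apply the lemma to each phase $xy_j+t\cos x$ and sum over the intervals. Since $\|g_z\|_1+\|g_z'\|_1\le C$, this gives

$$
\|U_t\|_\infty\le A^N\min\{1,|t|^{-3k}\}, \tag{14}
$$

where $A\ge1$ is absolute and, in particular, independent of $\beta$ and $z$.

For any polynomial $p$ of degree less than $k$, it follows that

$$
\lambda^{*k}*\int p(t)U_t\,dt=(iN)^{-k}\int p(t)\,\partial_t^kU_t\,dt=0. \tag{15}
$$

The last step is integration by parts. The boundary terms vanish by Equation 14 and the identity $\partial_t^jU_t=(iN)^j\lambda^{*j}*U_t$.

**Approximating Gaussians.** Fix $\epsilon=(9e^2A^9)^{-1}$, and then $\beta\ge1$ with $e^{-\beta/4}\le\epsilon/2$. Since $\|g_z\|_1\to1$ as $z\to0$, we can fix $\varrho\in(0,1/2]$ such that $\|g_z\|_1\le e^{\epsilon^2/16}$ on $|z|=\varrho$. All three constants are absolute.

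Let $p$ be the Taylor polynomial at zero, of order $k-1$, of

$$
S(t)=\frac1{2\pi}\int_{-\epsilon N}^{\epsilon N}e^{-i\omega t}\,d\omega,
$$

and put $F_z=\int p(t)U_t\,dt$. Taylor's theorem and $k!\ge(k/e)^k$ give $|S(t)-p(t)|\le N(9e\epsilon|t|)^k$. By Equation 14,

$$
\left\|F_z-\int S(t)U_t\,dt\right\|_\infty\le3Ne^{-k}.
$$

By Fourier inversion in $t$, the function $\int S(t)U_t\,dt$ equals the integral defining $U_0$ restricted to $|Q(\xi)|\le\epsilon N$. The density $|g_z|/\|g_z\|_1$ is a centered Gaussian of variance at least $\beta/2$. Under it, $\cos x$ has mean in $[0,\epsilon/2]$. Hoeffding's inequality bounds the omitted part of the integral by

$$
2\|g_z\|_1^Ne^{-\epsilon^2N/8}\le2e^{-\epsilon^2N/16}.
$$

There is thus an absolute $c_1>0$ such that

$$
\|F_z-e^{-(1-z)v}\|_\infty\le Ce^{-2c_1k}\qquad(|z|=\varrho). \tag{16}
$$

**A slowly varying combination.** Put $l=\lfloor c_1k/\log(1/\varrho)\rfloor$, so $l\asymp k$ for large $k$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Define

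$$
H(v)=\sum_{j=0}^l\chi(j/l)\,e^{-v}\frac{v^j}{j!},\qquad G(y)=H(\beta|y|^2/2).
$$

For a Poisson variable $Z$ of mean $v$, the derivative $H^{(i)}(v)$ is the expected $i$th forward difference of $\chi$, with step $1/l$, at $Z/l$. Therefore

$$
|H^{(i)}(v)|\le C_il^{-i}\Pr(Z\le l)\le C_il^{-i}e^{1-v/(2l)}.
$$

We have $G(0)=1$, and the chain rule gives

$$
\|D^jG(y)\|\le C_s\sum_{j/2\le i\le j}|H^{(i)}(v)|\,|y|^{2i-j}\le C_sk^{-j/2}.
$$

By Cauchy's formula, $G$ is the average over $|z|=\varrho$ of $c(z)e^{-(1-z)v}$, where $c(z)=\sum_{j\le l}\chi(j/l)z^{-j}$ and $|c(z)|\le2e^{c_1k}$. Let $\widetilde F$ be the real part of the same average of $c(z)F_z$. Equations 15 and 16 give

$$
\lambda^{*k}*\widetilde F=0,\qquad\|\widetilde F-G\|_\infty\le Ce^{-c_1k}.
$$

Finally, let $F$ be the convolution of $\widetilde F$ with the centered Gaussian of covariance $I/N$. Convolution preserves the exact equation and the derivative bounds on $G$. The convolved error has $j$th derivative at most $C_sN^{j/2}e^{-c_1k}\le C_sk^{-j/2}$. The Gaussian has mean norm at most one, so $F(0)\ge1-C_sk^{-1/2}-Ce^{-c_1k}\ge1/2$ for large $k$. ∎

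**Theorem 1, Part 2.** If $n-B\ge\min\{B,L\}$, apply Part 3 with $\delta=1$. Otherwise $n<2B$ and $\Lambda=h=n-B$, so $r^2\asymp\min\{d,h\}/n^2$.

If $\min\{d,h\}\ge9k_0(s)$, apply Lemma 2 with $k=\lfloor\min\{d,h\}/9\rfloor$. If not, take $k=N=1$ and $F(y)=\cos(\pi y/2)$, which also satisfies Equation 13. In both cases $N\le d$, $k\le h$ and $\sqrt k/n\asymp_s r$.

Work in the first $N$ coordinates. Draw $m_1,\dots,m_n$ independently from $\lambda$, and give every row the loss

$$
f_m(x)=\kappa F\Big(nx-\sum_im_i\Big),\qquad\kappa=c_s(\sqrt k/n)^s.
$$

Each resulting population is admissible and has $J=\kappa F(0)\ge\kappa/2$.

Fix $S$ with $|S|\le B$. At least $k$ rows lie outside $S$, so Equation 13 shows that $\mathbb E[f_m\mid m_S]$ is the zero function. All these averages are finite. Linearity and Equation 5 therefore give

$$
\mathbb E\,P(f_m;m)=\sum_{|S|\le B}\mathbb E\,P_S\big(\mathbb E[f_m\mid m_S];m_S\big)=0.
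$$

Some population thus has $P(f_m;m)\le0$. On that population the bias is at least $\kappa/2\ge c_sr^s$. ∎

## E GRADIENTS AND ACCUMULATION

**Theorem 2.** With bars denoting population averages, the chain rule gives $\nabla J=G(a)$, where

$$
G(y)=\overline{\partial_\theta\ell}(y)+\big(\overline{D_\theta m}\big)^\top\,\overline{\nabla_a\ell}(y).
$$

In Appendix B.2, estimate the two loss derivatives from the block that supplied $\widehat\ell$. Estimate $\overline{D_\theta m}$ from the reserved block. By independence, the resulting function $\widehat G$ is unbiased for $G$, and $\|\widehat G\|_{C^s}\le2$.

The Jacobian error, applied to the fixed vector $\overline{\nabla_a\ell}(a)$, is an average of $t$ independent centered vectors of norm at most $2\alpha$. The same is true of the errors in the two loss derivatives at $a$. The estimated Jacobian has norm at most one, so Equation 4 gives $\mathbb E|\widehat G(a)-G(a)|^2\le C\sigma^2$. These are the only properties of $\widehat\ell$ that the proof used, and Taylor's theorem holds for vector-valued functions with the same bounds. Substituting $\widehat G$ in Equation 8 proves the upper bound.

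For the lower bounds, translate the parameter so that $\theta=0$. Take constant statistics and $\ell_i(\theta,y)=\theta_1f(y)$ with $\|f\|_{C^s}\le1$. This population is gradient-admissible, and the first coordinate of $\nabla J(0)$ is $f(a)$. Appendices C and D apply to the first coordinate of the output. ∎

**Corollary 1.** Regard the global batch as the population. Each microbatch is a uniform subset of size $b$, so the accumulated output has the same mean as one application of the rule. Apply Parts 1 and 3 of Theorem 2 with $(n,B)$ replaced by $(B,b)$. Since $b\le B/2$, Part 3 holds with $\delta=1$ and $\Lambda=\min\{b,\log(eVb)\}$. ∎
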